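\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\ex}[1]{\langle #1\rangle}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pt}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ext}{\mathrm{Ext}}

\begin{document}
\title{Preferred data-graph repairs: all of NP without edges, and no dichotomy unless P\,=\,NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Preferred data-graph repairs: all of NP without edges}
\institute{}
\maketitle

\begin{abstract}
When a graph database violates its integrity constraints, one may add nodes and edges until they hold, preferring the cheapest way of doing so. Abriola, Cifuentes, Pardal and Pin proved that this is NP-hard for a fixed set of positive Reg-GXPath node expressions, and asked for tractable refinements. We prove two limits on such refinements, for unit weights and an infinite domain of data values. First, every non-trivial language in NP is polynomial-time equivalent to the preferred superset repair problem of a single positive node expression on data-graphs \emph{with no edges}. Second, on arbitrary data-graphs, the problems defined by positive node expressions have exactly the polynomial-time Turing degrees of the assignment extension problems for polynomial-time families of branching programs. One of them is equivalent to factoring and another to graph isomorphism. If $\Pt\neq\NP$, some are NP-intermediate, and it is undecidable which are tractable. Our expressions behave in the same way under all positive weights and multiset orders that make a designated edge label the cheapest.
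\end{abstract}

\section{Introduction}

A data-graph stores information in its labelled edges and in the data values of its nodes. The language Reg-GXPath~\cite{LMV} can follow the former and compare the latter, which makes it suitable for writing integrity constraints. A data-graph that violates its constraints can often be mended by adding nodes and edges, and an inclusion-minimal way of doing so is a \emph{superset repair}. For fixed constraints without negation, one can be found in polynomial time whenever it exists~\cite{JAIR}.

Abriola, Cifuentes, Pardal and Pin~\cite{ACPP} rank repairs by weights or by a multiset order. They show that computing a \emph{preferred} superset repair is NP-hard for a fixed pair of positive node expressions, and they leave open the search for tractable versions of the problem. The subsequent study~\cite{Pardal} concerns preferred subset repairs.

There are two usual ways to look for tractable versions. One is to restrict the shape of the data, for example by bounding its treewidth or degree. The other is to classify the constraints into easy and hard ones. Such a dichotomy is known for optimal subset repairs under functional dependencies~\cite{LKR}, and is being pursued for the resilience of regular path queries~\cite{AGMM}.

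We show that, unless $\Pt=\NP$, neither way can succeed for positive node expressions as a whole. Take unit weights and an infinite data domain. Then the problem is NP-hard even on edgeless inputs, where it realizes every non-trivial many-one degree in NP (Theorem~\ref{thm:edgeless}). On unrestricted inputs we determine which polynomial-time Turing degrees occur (Theorems~\ref{thm:general} and~\ref{thm:converse}). If $\Pt\neq\NP$, it follows that there is neither a dichotomy nor an algorithm that recognizes the tractable constraints (Corollary~\ref{cor:main}).

Results excluding a dichotomy are known for other formalisms. They rest on Ladner's theorem~\cite{Ladner}, and include those of Feder and Vardi on fragments of existential second-order logic~\cite{FV}. Two works are particularly close to ours. Hernich, Lutz, Papacchini and Wolter~\cite{HLPW}, studying ontologies, face the obstacle that an input may contain part of a solution. They introduce the \emph{run fitting problem} to deal with it, and our extension problems follow that idea. Bodirsky and Guzm\'an-Pro~\cite{BG} study the problem of enlarging relations so as to satisfy a first-order sentence. They show that such problems express graph isomorphism but do not have the full power of NP unless $\mathsf{E}=\mathsf{NE}$, and they conjecture that some are NP-intermediate.

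All these formalisms can forbid patterns. A positive node expression cannot, since it stays true at a node when edges are added. It cannot even say that a node has at most one successor. As in the reduction of~\cite{ACPP}, a tight budget controls the \emph{new} edges, but it gives no control over those of the input. Our main device is to let the repair use two of its compulsory edges to point at a defect of the input, which data comparisons then confirm. Defective inputs become easy, and the others collapse to well-formed encodings when nodes with equal data are identified.

Section~\ref{sec:def} fixes the notation and the decision problems. Section~\ref{sec:pref} proves two general lemmas, and then treats edgeless and arbitrary data-graphs in turn. Section~\ref{sec:con} lists the cases that remain open.

\section{Definitions}\label{sec:def}

We use the model of~\cite{ACPP}. The set $\Sigma_e$ of edge labels is finite and may depend on the constraints. Except in Corollary~\ref{cor:tally}, the set of data values is $\Sigma_n=\N\cup\{\#\}$. A \emph{data-graph} $G$ consists of a finite set $V$ of nodes, a set of edges in $V\times\Sigma_e\times V$, and a map $D:V\to\Sigma_n$. We write $[d]=\{0,\dots,d-1\}$, and $\le_m$, $\le_T$ for polynomial-time many-one and Turing reductions.

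The \emph{positive} node and path expressions of Reg-GXPath are
\begin{align*}
\varphi,\psi&::=c^=\mid c^{\neq}\mid\varphi\wedge\psi\mid\varphi\vee\psi\mid\ex{\alpha}\mid\ex{\alpha=\beta}\mid\ex{\alpha\neq\beta},\\
\alpha,\beta&::=\epsilon\mid\_\mid a\mid a^-\mid\alpha\beta\mid\alpha\cup\beta\mid\alpha\cap\beta\mid\alpha^*\mid\alpha^{n,m}\mid[\varphi],
\end{align*}
with $c\in\Sigma_n$ and $a\in\Sigma_e$. A path expression denotes a binary relation $\sem{\alpha}$ on $V$. In the order listed, these are the identity, all edges, the $a$-edges, their converse, composition, union, intersection, reflexive transitive closure, the union of the powers $n$ to $m$, and the identity on the nodes satisfying $\varphi$. A node $v$ satisfies $c^=$ (resp.\ $c^{\neq}$) if $D(v)=c$ (resp.\ $D(v)\neq c$), and $\ex{\alpha}$ if it has an $\alpha$-successor. It satisfies $\ex{\alpha=\beta}$ (resp.\ $\ex{\alpha\neq\beta}$) if it has an $\alpha$-successor and a $\beta$-successor with equal (resp.\ different) values.

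\paragraph{Consistency}
Let $R$ be a finite set of expressions. A data-graph is \emph{consistent} if all its nodes satisfy the node expressions in $R$ and all its pairs of nodes satisfy the path expressions in $R$. We identify $\varphi$ with $\{\varphi\}$.

\paragraph{Repairs}
A \emph{superset} of $G$ is obtained by adding nodes and edges while keeping the old data values. A \emph{superset repair}, or simply a repair, is an inclusion-minimal consistent superset. For fixed positive $R$, if $G$ has a repair then it has one of size polynomial in that of $G$~\cite[Theorem~24]{JAIR}.

\paragraph{Preferences}
A polynomial-time function $w:\Sigma_e\sqcup\Sigma_n\to\N$ gives $G$ a weight $w(G)$, the sum of the weights of its edges' labels and its nodes' values. The \emph{$w$-preferred} repairs are those of least weight. \emph{Unit weights} means $w\equiv1$.

Alternatively, let $<$ be a well-founded strict partial order on $\Sigma_e\sqcup\Sigma_n$, and let $G^{\mathcal M}(x)$ count the edges or nodes of $G$ carrying $x$. Put $G^{\mathcal M}<H^{\mathcal M}$ if the two multisets differ and, whenever $G^{\mathcal M}(x)>H^{\mathcal M}(x)$, some $y>x$ has $G^{\mathcal M}(y)<H^{\mathcal M}(y)$. The \emph{$\mathcal M$-preferred} repairs are those with a minimal multiset.

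\begin{definition}[Repair problems~\cite{ACPP}]
Fix $R$ and a preference criterion. Given $G$ and $K\in\N$, the problem $\Pi_w(R)$ asks for a $w$-preferred repair of weight at most $K$. Given $G$, $K$ and a label $a$, the problem $\Pi_{\mathcal M}(R)$ asks for an $\mathcal M$-preferred repair with at most $K$ edges labelled $a$. Both are decision problems. We write $\Pi(R)$ for either one, and $\Pi^{\emptyset}(R)$ for its restriction to edgeless $G$.
\end{definition}

Equivalently, $\Pi_w(R)$ asks whether some consistent superset has weight at most $K$. For positive $R$ and unit weights it is in NP, by the size bound above.

\begin{example}\label{ex:cycle}
Let $G$ be edgeless with $n\ge3$ nodes, exactly one of which has value $0$. Consider the constraint $\ex{s}\wedge\mathit{cyc}$, where
\[\mathit{cyc}=\ex{s^*[0^=]}\wedge\ex{(s^-)^*[0^=]}.\]
A star with $s$-edges in both directions is a repair. Under unit weights, however, a preferred repair gives each node exactly one outgoing edge. Being strongly connected, it is a cycle through all $n$ nodes.
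\end{example}

Our constraints have a designated label $e$. A criterion is \emph{admissible} if it is a weight function with $0<w(e)\le w(a)$ for all $a\in\Sigma_e$, or an order in which $e$ lies below all other labels and all data values. Unit weights are admissible.

\paragraph{Extension problems}
A \emph{branching program} is a pair $(d,\Delta)$ with $\Delta\subseteq[d]^4$. A tuple $(u,i,j,v)\in\Delta$ is an arc from state $u$ to state $v$, and an assignment $p:[d]\to[d]$ \emph{opens} it if $p(i)=j$. The program \emph{accepts} $p$ if the open arcs contain a path from $0$ to $1$.

\begin{definition}[Extension problems]
A \emph{family} $B$ maps each binary string $x$, in polynomial time, to a program $(d_x,\Delta_x)$, where $d_x\ge|x|+2$ is written in unary. Given $x$ and a partial map $\rho:[d_x]\rightharpoonup[d_x]$, the problem $\Ext(B)$ asks whether the program accepts some assignment extending $\rho$.
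\end{definition}

To specify a family, it suffices to give polynomially many variables, each with polynomially many values, and a nondeterministic logspace test that reads these variables and a string computed from $x$ in polynomial time. The program is the configuration graph of the test, and a move that reads no variable becomes one arc for each value of variable $0$. We assume that the test first checks that its variables are in range. The remaining variables of $[d_x]$ are ignored.

\section{Preferred repairs}\label{sec:pref}

We begin with a way to handle all admissible criteria together. Suppose that numbers $n_a$, for $a\in\Sigma_e\setminus\{e\}$, are associated with $G$. We say that $G$ has \emph{surplus} $j$ if:
\begin{enumerate}
\item[(i)] every consistent superset has at least $n_a$ new $a$-edges for each $a\neq e$, and at least $j+\sum_a n_a$ new edges in all;
\item[(ii)] some consistent superset $H_0$ adds exactly $n_a$ edges with each label $a\neq e$, exactly $j$ edges with label $e$, and no nodes.
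\end{enumerate}

\begin{lemma}\label{lem:surplus}
If (i) and (ii) hold, then $H_0$ is a preferred repair under every admissible criterion. All preferred repairs have the same weight, respectively the same multiset, as $H_0$.
\end{lemma}

\begin{proof}
By (i), $H_0$ is inclusion-minimal. Let $H$ be a consistent superset. For admissible weights, (i) gives
\[w(H)\ge w(G)+\sum_a n_aw(a)+jw(e)=w(H_0).\]
For an admissible order, $H^{\mathcal M}(x)\ge H_0^{\mathcal M}(x)$ for all $x\neq e$. If one of these inequalities is strict, then $H_0^{\mathcal M}<H^{\mathcal M}$ because $e<x$. Otherwise $H$ has at least $j$ new $e$-edges, so $H_0^{\mathcal M}\le H^{\mathcal M}$. \qed
\end{proof}

In our constructions the $n_a$ are computable in polynomial time. Hence an instance of $\Pi$ either can be answered directly, or asks whether the surplus is at most a number computable in polynomial time. Conversely, whether the surplus is $0$ is an instance of $\Pi$. For weights take $K=w(G)+\sum_an_aw(a)$. For multisets take the label $e$, and let $K$ be the number of $e$-edges of $G$.

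Next we encode computations by unary functions. Let $\sigma$ be a finite set of labels with $s\in\sigma$. A \emph{$\sigma$-algebra} is a finite set $A$ with an element $o$ and a function $a:A\to A$ for each $a\in\sigma$, in which every element has the form $s^j(o)$. A \emph{condition} is a Boolean combination of atoms $\tau(t)=\tau'(t)$ and $\tau(t)=o$, where $t$ is the only variable and $\tau,\tau'$ are compositions of these functions. An algebra \emph{satisfies} a condition if all its elements do. We identify $\tau$ with the path expression that lists its labels in order of application, the empty composition being $\epsilon$. We write $(j_{\ell-1}\dots j_0)_d=\sum_ij_id^i$.

The following lemma is a routine consequence of a theorem of Gr\"adel~\cite{Gradel}. The use of one variable and unary functions follows Grandjean~\cite{Grandjean}.

\begin{lemma}\label{lem:code}
Let $\mathcal K$ be a polynomial-time decidable class of structures over a fixed relational vocabulary, with universes of the form $[d]$, $d\ge2$. From a clocked machine for $\mathcal K$ one can compute $k\ge4$, a set $\sigma$ and a condition $\psi$ with the following properties. Here $\sigma$ contains labels $s,z,g,c_0,\dots,c_{k-1}$, and a label $f_S$ for each relation symbol $S$.
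\begin{enumerate}
\item[(a)] If $A$ satisfies $\psi$, then for some $d\ge2$ the map $j\mapsto s^j(o)$ is a bijection from $[d^k]$ to $A$. Under this identification, $c_i(t)$ is the base-$d$ digit of $t$ in position $i$, and
\[s(t)=(t+1)\bmod d^k,\qquad z(t)=0,\qquad g(t)=c_0(t)\,d^3.\]
Moreover, the structure on $[d]$ with relations $S=\{\bar\jmath: f_S((\bar\jmath)_d)\neq0\}$ belongs to $\mathcal K$. We say that $A$ \emph{represents} it.
\item[(b)] Every structure in $\mathcal K$ is represented by an algebra satisfying $\psi$, which can be computed from it in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Gr\"adel's theorem states that every polynomial-time class of structures with a successor relation and constants $\min,\max$ is defined by a sentence
\[\exists\bar S\;\forall\xi_0\dots\forall\xi_{k-1}\;\chi,\]
where $\chi$ is a conjunction of clauses, each having at most one positive occurrence of a symbol from $\bar S$. The sentence is obtained effectively from a clocked machine. On a given structure it becomes a propositional Horn formula of polynomial size, so witnesses $\bar S$ can be found in polynomial time. Take such a sentence for $\mathcal K$. By adding dummy variables, assume that $k$ is at least $4$ and at least every arity.

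We use one more label $m$. The first conjuncts of $\psi$ are:
\begin{enumerate}
\item $z(t)=o$, $\ m(s(t))=m(t)$ and $m(t)\neq o$.
\item $t=o$ if and only if $c_i(t)=o$ for all $i<k$.
\item For each $i<k$: if $c_j(t)\neq m(t)$ for some $j<i$, then $c_i(s(t))=c_i(t)$. Otherwise $c_i(s(t))$ is $o$ when $c_i(t)=m(t)$, and $s(c_i(t))$ when $c_i(t)\neq m(t)$.
\item $c_3(g(t))=c_0(t)$, and $c_i(g(t))=o$ for $i\neq3$.
\end{enumerate}
By 1, $m$ is constant. Let $d\ge2$ be least such that its value is $s^{d-1}(o)$. Then $o,s(o),\dots,s^{d-1}(o)$ are distinct. By 2, 3 and induction on $j$, we have $c_i(s^j(o))=s^{j_i}(o)$, where $j_i$ is the base-$d$ digit of $j$ in position $i$. So the elements $s^j(o)$ with $j<d^k$ are distinct, and $s^{d^k}(o)=o$ by 2. This gives the bijection. An element is determined by its digits, so 4 determines $g$.

Put $\xi_j^\circ=c_j(t)$, $\min^\circ=z(t)$ and $\max^\circ=m(t)$, and add labels $f_S$ for the symbols in $\bar S$. For each atom $\gamma=S(\eta_{\ell-1},\dots,\eta_0)$ of $\chi$ other than equality and successor, add a label $h_\gamma$ and the conjuncts
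\[c_i(h_\gamma(t))=\eta_i^\circ\quad(i<\ell),\qquad c_i(h_\gamma(t))=o\quad(\ell\le i<k).\]
The last conjunct of $\psi$ is obtained from $\chi$ by replacing each such $\gamma$ with $f_S(h_\gamma(t))\neq o$, each $\eta=\zeta$ with $\eta^\circ=\zeta^\circ$, and each $\mathrm{succ}(\eta,\zeta)$ with $\eta^\circ\neq m(t)\wedge s(\eta^\circ)=\zeta^\circ$. It says that the digits of $t$ satisfy $\chi$. These digits range over all of $[d]^k$, which proves (a).

For (b), compute witnesses $\bar S$ and give each label its intended meaning on $[d^k]$, with $f_S$ taking values in $\{0,1\}$. \qed
\end{proof}

\subsection{Preferred Superset Repairs of Edgeless Data-graphs}

An edgeless data-graph is just a multiset of data values. A repair can nevertheless be made to build a computation on top of it.

\begin{theorem}\label{thm:edgeless}
For every $L\in\NP$ other than $\emptyset$ and $\{0,1\}^*$ there is a positive node expression $\varphi_L$ such that, under every admissible criterion,
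\[L\le_m\Pi^{\emptyset}(\varphi_L)\le_m L.\]
In particular, $\Pi_w^{\emptyset}$ and $\Pi_{\mathcal M}^{\emptyset}$ are NP-complete for a fixed positive node expression and all admissible criteria.
\end{theorem}

\begin{proof}
Choose a strictly increasing polynomial $q$ with $q(\ell)\ge(\ell+2)^2$, and a polynomial-time verifier for $L$ whose witnesses for $x$ are sets $W\subseteq[d]$, where $d=q(|x|)$. Let $Q_x$ be the equivalence relation on $[d]$ whose classes are, in order, $\{0\}$, intervals of lengths $2i+x_i$ for $i=1,\dots,|x|$, and singletons. The class sizes determine $x$. Apply Lemma~\ref{lem:code} to the class of structures $([d],Q_x,W)$ with $W$ a witness for $x$, obtaining $k$, $\sigma$ and $\psi$.

Say that an edgeless data-graph \emph{codes} $x$ if:
\begin{itemize}
\item it has $d^k$ nodes, of which exactly one has value $0$ and exactly $d^k-d$ have value $\#$;
\item its $d$ nodes with values other than $\#$, grouped by value, form classes of the same sizes as those of $Q_x$.
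\end{itemize}
In polynomial time we can build a data-graph coding a given $x$, and find the unique string, if any, that a given data-graph codes.

Let $\lambda=s[0^{\neq}](s[0^{\neq}])^*$. Push the negations of $\psi$ to its atoms, and obtain a positive expression $\psi^{\cap}$ by the replacements
\begin{align*}
\tau(t)=\tau'(t)&\ \mapsto\ \ex{\tau\cap\tau'},&
\tau(t)=o&\ \mapsto\ \ex{\tau[0^=]},\\
\tau(t)\neq\tau'(t)&\ \mapsto\ \ex{(\tau\lambda)\cap\tau'}\vee\ex{(\tau'\lambda)\cap\tau},&
\tau(t)\neq o&\ \mapsto\ \ex{\tau[0^{\neq}]}.
\end{align*}
Let $\mathit{big}_j=\bigvee_{j\le i<k}\ex{c_i[0^{\neq}]}$, which will mean $t\ge d^j$. With $\Sigma_e=\sigma\sqcup\{e\}$ and $\mathit{cyc}$ as in Example~\ref{ex:cycle}, define
\begin{align*}
\delta_1&=(\ex{c_0\cap\epsilon}\wedge\#^{\neq})\vee(\mathit{big}_1\wedge\#^=),\\
\delta_2&=\mathit{big}_2\vee(\ex{f_Q[0^{\neq}]}\wedge\ex{c_1=c_0})\vee(\ex{f_Q[0^=]}\wedge\ex{c_1\neq c_0}),\\
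\mathit{two}&=\ex{s^*[0^=]z\neq s^*[0^=]z},\\
\varphi_L&=\bigwedge_{a\in\sigma}\ex{a}\ \wedge\ \bigl(\ex{s^*e}\vee\mathit{two}\vee(\mathit{cyc}\wedge\psi^{\cap}\wedge\delta_1\wedge\delta_2)\bigr).
\end{align*}

The empty data-graph is consistent, so let $G$ be edgeless with $n\ge1$ nodes. Every consistent superset has at least $n_a=n$ edges with each label $a\in\sigma$. Call it \emph{tight} if it has exactly $|\sigma|n$ edges. A tight superset has no new nodes and no $e$-edges, and each $a\in\sigma$ is a total function in it. On the other hand, a consistent superset is always given by an $s$-cycle through all nodes, loops at all nodes for the other labels of $\sigma$, and one $e$-loop. Thus the surplus is $0$ if a tight superset exists, and $1$ otherwise.

Let $\nu$ be the number of nodes of value $0$. Three cases are immediate.
\begin{itemize}
\item If $\nu=0$, there is no tight superset, since $\mathit{two}$ and $\mathit{cyc}$ would both fail.
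\item If $\nu=n$, there is none, since $\mathit{two}$ and $\delta_2$ would both fail.
\item If $2\le\nu<n$, there is one. Take the $s$-cycle and the $\sigma$-loops above, and redirect the $z$-edge of one node of value $0$ to a node of another value. Then $\mathit{two}$ holds everywhere.
\end{itemize}
In the remaining case $\nu=1<n$, we claim that a tight superset exists if and only if $G$ codes a string in $L$.

$\Longrightarrow$) In a tight superset the unique node $o$ of value $0$ has a single $z$-successor, so $\mathit{two}$ fails everywhere. Hence the last disjunct holds everywhere. By $\mathit{cyc}$, the function $s$ is one cycle through all nodes, so the superset is a $\sigma$-algebra. The relation $\sem{\lambda}$ is the strict linear order that follows this cycle from $o$. Therefore $\psi^{\cap}$ has the same meaning as $\psi$, and the algebra represents some $([d],Q_x,W)$ with $x\in L$. Now $\delta_1$ says that the nodes with values other than $\#$ are exactly those in $[d]$. Evaluated at the nodes $(ij)_d$, the expression $\delta_2$ says that $i,j\in[d]$ have equal values exactly when $(i,j)\in Q_x$. So $G$ codes $x$.

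$\Longleftarrow$) Suppose that $G$ codes $x\in L$, and let $W$ be a witness. Number the nodes by $[d^k]$ so that node $0$ has value $0$, the nodes outside $[d]$ have value $\#$, and equality of values on $[d]$ is $Q_x$. Add the edges of the algebra given by Lemma~\ref{lem:code}(b). The last disjunct then holds everywhere, so this superset is tight.

The claim and the observations after Lemma~\ref{lem:surplus} give both reductions. Instances that can be answered directly are mapped to a fixed member or non-member of $L$. \qed
\end{proof}

Thus the problem stays NP-hard on forests, and under any bound on treewidth, degree or the number of edges. If the data domain is cut down to two values as well, tractability becomes equivalent to the collapse of deterministic and nondeterministic time $2^{O(n)}$.

\begin{corollary}\label{cor:tally}
Let $\Sigma_n=\{0,\#\}$ and take unit weights. Then $\Pi_w^{\emptyset}(\varphi)\in\Pt$ for every positive node expression $\varphi$ if and only if $\mathsf{E}=\mathsf{NE}$.
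\end{corollary}

\begin{proof}
By~\cite{Book}, $\mathsf{E}=\mathsf{NE}$ if and only if every unary language in NP is in P. An edgeless instance is determined by $K$ and the numbers of nodes of each value, and $K$ may be capped by a polynomial in the number of nodes. Pairing these three numbers reduces $\Pi_w^{\emptyset}(\varphi)$ to a unary language in NP.

Conversely, let $L\in\NP$ be unary. Repeat the construction above for the structures $([q(\ell)],W)$ with $W$ a witness for $1^\ell$, omitting $\delta_1$ and $\delta_2$. By the argument for $\nu=1$ and the injectivity of $q$, the data-graph with one node of value $0$ and $q(\ell)^k-1$ nodes of value $\#$ has a tight superset exactly when $1^\ell\in L$. \qed
\end{proof}

\subsection{Preferred Superset Repairs of Arbitrary Data-graphs}

When the input has edges, its labels need not be functions, and it may already contain any part of a repair. Our upper bound has to cover all such inputs.

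\begin{theorem}\label{thm:general}
From a clocked machine for a family $B$ one can compute a positive node expression $\varphi_B$ such that, under every admissible criterion, $\Pi(\varphi_B)\in\NP$ and
\[\Ext(B)\le_m\Pi(\varphi_B)\le_T\Ext(B).\]
Moreover, a preferred repair of any data-graph can be computed in polynomial time with an oracle for $\Ext(B)$.
\end{theorem}

\begin{proof}
We first express acceptance on well-formed inputs, and then build $\varphi_B$ around that expression.

\paragraph{Step 1: acceptance.}
Apply Lemma~\ref{lem:code} to the structures $([d_x],X_0,X_1,\Delta_x)$, where $X_b$ is the set of positions at which $x$ has the bit $b$. Let $\Sigma_e=\sigma\sqcup\{p,r,e\}$. An algebra $A\subseteq\N$ with $o=0$, together with a function $p:A\to A$, is a data-graph $(A,p)$ in which each node is its own value. On these data-graphs $\psi$ is expressed by a positive expression $\psi^=$. It is defined like $\psi^{\cap}$, but uses $\ex{\tau=\tau'}$ and $\ex{\tau\neq\tau'}$ for equality and inequality of terms. Put
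\begin{align*}
\mathit{step}&=\bigl([\ex{c_3=s\,c_3}]\,s\bigr)^*\ \bigl[\ex{f_\Delta[0^{\neq}]}\wedge\ex{c_2\,p=c_1}\bigr]\ g,\\
\theta&=\psi^=\wedge\ex{p=p\,c_0}\wedge\ex{z\,\mathit{step}^*c_3=z\,s}.
\end{align*}
Suppose that $A$ satisfies $\psi$ and represents the structure of $x$. Identify $A$ with $[d^k]$, where $d=d_x$. From $(u000)_d$, the starred part of $\mathit{step}$ reaches exactly the elements $(uijv)_d$. The test keeps those that are open arcs, and $g$ moves to $(v000)_d$. Hence $(A,p)$ is consistent with $\theta$ if and only if $p$ takes values in $[d]$ and the program of $x$ accepts $p|_{[d]}$. Consequently:
\begin{enumerate}
\item[$(*)$] Given any algebra $A$ as above and a partial map $p_0:A\rightharpoonup A$, we can decide in polynomial time with oracle $\Ext(B)$ whether some total $p\supseteq p_0$ makes $(A,p)$ consistent with $\theta$, and find one if so.
\end{enumerate}
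Indeed, reject if $\psi$ fails or $p_0$ takes a value outside $[d]$. Otherwise decode $x$ and query $(x,p_0|_{[d]})$. To find $p$, fix its values on $[d]$ one at a time, and set the other missing values to $0$.

\paragraph{Step 2: the constraint.}
Call a node a \emph{port} if its value is $\#$, and a \emph{main} node otherwise. Define
\begin{align*}
U&=\textstyle\bigcup_{a\in\sigma\cup\{r\}}(a\cup a^-),&
\hat a&=a[\#^{\neq}]\quad(a\in\sigma),\\
\pi&=(p\cap U^*)[\#^=]\,r,&
\hat p&=(p\cap U^*)[\#^{\neq}],\\
\pi'&=U^*[0^=]\bigl([\ex{\hat p}]\,\hat s\bigr)^*\pi.
\end{align*}
Let $\hat\theta$ be $\theta$ with each label $a\in\sigma\cup\{p\}$ replaced by $\hat a$. Finally, let
\begin{align*}
\mathit{alarm}&=\ex{\pi=\pi'}\wedge\textstyle\bigvee_{a\in\sigma\cup\{p\}}\ex{\pi\hat a\neq\pi'\hat a},\\
\mathit{shape}&=\ex{r^-[\#^=]}\wedge\ex{(s^-[\#^{\neq}])^*[0^=]}\wedge\textstyle\bigwedge_{a\in\sigma\cup\{p\}}\ex{\hat a},\\
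\varphi_B&=\#^=\vee\Bigl(\ex{p}\wedge\bigl(\ex{U^*[\ex{e\cup e^-}\vee\mathit{alarm}]}\vee(\mathit{shape}\wedge\hat\theta)\bigr)\Bigr).
\end{align*}
Every main node must have an outgoing $p$-edge. If it leads to a main node, it is part of an assignment. If it leads to a port, it selects the node behind that port for inspection. The alarm fires when two selected nodes have equal values but have successors with different values.

\paragraph{Step 3: the surplus.}
Let $G$ be any data-graph. Its \emph{blocks} are the classes of the equivalence relation $\sem{U^*}$. Adding $p$-edges or $e$-edges does not change them. The truth of $\mathit{alarm}$, $\mathit{shape}$ and $\hat\theta$ at a node depends only on the subgraph induced by its block, and is preserved when edges are added to that subgraph.

A main node is \emph{free} if it has no outgoing $p$-edge in $G$. A \emph{filling} of a block $X$ is a map $F$ from the free nodes of $X$ to $X$, and $G+F$ is $G$ with the edges $(v,p,F(v))$ added. A filling is \emph{successful} if all nodes of $X$ satisfy $\varphi_B$ in $G+F$. A block is \emph{good} if it has a successful filling, and \emph{bad} otherwise. If a block is incident to an $e$-edge, all its fillings are successful.

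Let $n_p$ be the number of free nodes, let $n_a=0$ for the other labels, and let $b$ be the number of bad blocks. We show that the surplus is $\lceil b/2\rceil$.

For (ii), use a successful filling in each good block and the identity filling in each bad one. Join the bad blocks in pairs by $e$-edges, with an $e$-loop in the last one if $b$ is odd.

For (i), let $H$ be a consistent superset. Choose one outgoing $p$-edge in $H$ for each free node, and call all other new edges \emph{extra}. Suppose that a block $X$ of $G$ is incident to no extra edge. Then $X$ is also a block of $H$. For free $v\in X$, let $F(v)$ be the target of its chosen edge if that lies in $X$, and $v$ otherwise. The subgraph of $H$ induced by $X$ is contained in that of $G+F$, and $X$ is incident to the same $e$-edges in both. Also, $\ex{p}$ holds at all main nodes of $X$ in $G+F$. So $F$ is successful. Thus every bad block is incident to an extra edge, and there are at least $\lceil b/2\rceil$ such edges.

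In particular $\Pi(\varphi_B)\in\NP$, since successful fillings certify an upper bound on $b$.

\paragraph{Step 4: the lower bound.}
Given $(x,\rho)$, take the algebra $A=[d^k]$ that Lemma~\ref{lem:code}(b) provides for $x$, with each node as its own value. Add the edges $(i,p,\rho(i))$. For each $v\in A$ add a port with a single edge, labelled $r$ and leading to $v$. The resulting data-graph $G$ has one block.

No filling $F$ triggers the alarm. Indeed, in $G+F$ every node has at most one outgoing edge with each label, so $\pi$ and all $\hat a$ are partial functions. So is $\pi'$. It goes to node $0$ and moves along $s$ as long as the current $p$-edge leads to a main node, and so it can apply $\pi$ only at the first node whose $p$-edge leads to a port. Both $\pi$ and $\pi'$ end in $A$, where values are distinct. If $\ex{\pi=\pi'}$ holds, they therefore end at the same node, and $\ex{\pi\hat a\neq\pi'\hat a}$ fails for every $a$.

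Hence $F$ is successful exactly when $\mathit{shape}\wedge\hat\theta$ holds throughout $A$. Here $\mathit{shape}$ says that $F$ takes values in $A$, and then $\hat\theta$ says that $(A,\rho\cup F)$ is consistent with $\theta$. By Step~1, the surplus of $G$ is $0$ if and only if $(x,\rho)\in\Ext(B)$.

\paragraph{Step 5: the upper bound.}
Let $X$ be a block of an arbitrary data-graph $G$. By Step~3 and Lemma~\ref{lem:surplus}, it suffices to decide whether $X$ is good, and to find a successful filling if it is.

Call $F$ \emph{simple} if $F(v)\neq v$ for at most six nodes $v$. There are polynomially many simple fillings, and we test them all. We are done if one is successful, or if $X$ has at most six free nodes. Assume otherwise. In particular, $X$ is incident to no $e$-edge.

\smallskip\noindent\emph{Claim 1. No filling makes $\mathit{alarm}$ true at a node of $X$.}

Suppose that $F$ does. Fix four witnessing paths, for $\pi$, $\pi'$, $\pi\hat a$ and $\pi'\hat a$. Apart from the tests $[\ex{\hat p}]$, they use at most $1+1+2+2=6$ edges labelled $p$. Keep $F$ at the sources of these edges, and replace it by the identity elsewhere. The tests stay true, because a main node with a $p$-loop satisfies $\ex{\hat p}$. So a simple filling triggers the alarm and is successful, a contradiction. This proves Claim~1.

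\smallskip
Thus a filling is successful exactly when $\mathit{shape}\wedge\hat\theta$ holds at all main nodes of $X$. Call a filling \emph{plain} if all its values are main nodes. Successful fillings are plain, because of the conjunct $\ex{\hat p}$. The truth of $\mathit{shape}$ is the same under all plain fillings. If it fails at a main node of $X$, then $X$ is bad. Assume that it holds at all of them.

\smallskip\noindent\emph{Claim 2. Let $F$ be plain, let $a\in\sigma\cup\{p\}$, and let $y_1,y_2\in X$ be main nodes with $D(y_1)=D(y_2)$. If $(y_1,y_1'),(y_2,y_2')\in\sem{\hat a}$ in $G+F$, then $D(y_1')=D(y_2')$.}

Suppose not; we allow $y_1=y_2$. Let $Y$ be the set of free nodes of $X$ other than $y_1,y_2$. It has at least two elements. By $\mathit{shape}$, some $s$-path of main nodes leads from a node of value $0$ to $Y$. Let $v_1$ be the first node of $Y$ on it, and choose $v_2\in Y\setminus\{v_1\}$. By $\mathit{shape}$ again, each $y_i$ has an incoming $r$-edge from a port, which lies in $X$. Change $F(v_i)$ to that port, for $i=1,2$.

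The nodes before $v_1$ on the path are not in $Y$, so they still satisfy $\ex{\hat p}$. Hence from $v_2$ the expression $\pi'$ reaches $y_1$, while $\pi$ reaches $y_2$. The edges from $y_1$ to $y_1'$ and from $y_2$ to $y_2'$ are unchanged. So $\mathit{alarm}$ holds at $v_2$, contrary to Claim~1. This proves Claim~2.

\smallskip
Let $A$ be the set of values of the main nodes of $X$. For $a\in\sigma$, put $a(D(y))=D(y')$ whenever $y\in X$ is main and $(y,y')\in\sem{\hat a}$. This is well defined by Claim~2, applied to the identity filling. By $\mathit{shape}$, these functions are total and every element is reached from $0$ by $s$. So $A$ is a $\sigma$-algebra with $o=0$.

In the same way, the $\hat p$-edges leaving the non-free main nodes define a partial map $p_0$ on $A$, and each plain filling $F$ defines a total map $p_F\supseteq p_0$. Conversely, every total $p\supseteq p_0$ has the form $p_F$: let $F(v)$ be any node of $X$ with value $p(D(v))$.

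Fix a plain $F$. For every path subexpression $\alpha$ of $\theta$ and every main $y\in X$, the $\hat\alpha$-successors of $y$ are main nodes of $X$, and
\[\{D(y'):(y,y')\in\sem{\hat\alpha}_{G+F}\}=\{t:(D(y),t)\in\sem{\alpha}_{(A,p_F)}\}.\]
Likewise, a node subexpression holds at $D(y)$ if and only if its hatted version holds at $y$. These statements follow by simultaneous induction. For labels they hold by the definition of $(A,p_F)$, since $y$ has an $\hat a$-successor for each $a$. They pass through composition and star one step at a time. They pass through tests and comparisons because these depend only on the sets of values reached. The expression $\theta$ contains no converse and no intersection.

Therefore $F$ is successful if and only if $(A,p_F)$ is consistent with $\theta$. So $X$ is good if and only if $p_0$ has an extension as in $(*)$, and such an extension yields a successful filling. \qed
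\end{proof}

Under unit weights no further degrees occur, even when path constraints are allowed.

\begin{theorem}\label{thm:converse}
Take unit weights. For every finite set $R$ of positive node and path expressions there is a family $B$ with
\[\Pi_w(R)\le_m\Ext(B)\le_T\Pi_w(R).\]
\end{theorem}

\begin{proof}
Call nodes and edges \emph{facts}. Let $x$ encode $(G,K)$ with $K\ge w(G)$; all other strings get a program without arcs. Let $N$ be the minimum of $K-w(G)$ and the polynomial bound on the size of some repair. Then $(G,K)$ is a positive instance exactly when $G$ has a consistent superset with at most $N$ new facts.

Take the values occurring in $G$ or $R$, together with $N$ further values, and create $N$ \emph{candidate} nodes with each of them. Consistency is invariant under permutations of $\Sigma_n$ that fix the constants of $R$. So any superset with at most $N$ new nodes can be renamed to use only candidates, keeping fixed the candidates that it already uses.

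The program has $N$ variables. The value of each is a candidate, an edge whose endpoints are candidates or nodes of $G$, or a blank. The program accepts if every endpoint of a listed edge is listed or in $G$, and $G$ together with the listed facts is consistent. This is a nondeterministic logspace test: loop over all pairs of nodes and guess the witnessing paths step by step, which for fixed $R$ needs a bounded number of node pointers. Thus $(G,K)\in\Pi_w(R)$ if and only if $(x,\emptyset)\in\Ext(B)$.

Conversely, consider $(x,\rho)$, and reject if $\rho$ gives one of the $N$ variables a value out of range. Let $G_\rho$ consist of $G$, the facts listed by $\rho$, and the endpoints of the listed edges. Suppose that $\rho$ assigns $i$ of the $N$ variables, and that $j$ of these endpoints are candidates not yet listed. An accepted extension must spend $j$ variables on them, leaving $N'=N-i-j$. So $\rho$ extends if and only if $N'\ge0$ and $G_\rho$ has a consistent superset with at most $N'$ new facts. The latter is the instance $(G_\rho,w(G_\rho)+N')$ of $\Pi_w(R)$. \qed
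\end{proof}

\begin{corollary}\label{cor:main}
The following hold, with (a) and (b) under every admissible criterion and (c) under unit weights.
\begin{enumerate}
\item[(a)] There are positive node expressions whose repair problems are polynomial-time Turing equivalent to integer factoring and to graph isomorphism, respectively.
\item[(b)] If $\Pt\neq\NP$, there is a positive node expression $\varphi$ such that $\Pi(\varphi)$ is in $\NP\setminus\Pt$ and is not NP-hard, even under Turing reductions.
\item[(c)] If $\Pt\neq\NP$, then neither the set of positive node expressions $\varphi$ with $\Pi_w(\varphi)\in\Pt$ nor its complement is recursively enumerable.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:general} it suffices to give suitable families.

(a) Given an integer $x\ge2$, build a circuit checking that its input is the sorted list of prime factors of $x$, in a fixed padded format. This takes polynomial time by~\cite{AKS}. The program has a variable for each input and each gate, and checks that they describe an accepting computation. Exactly one assignment to these variables is accepted. A factoring oracle lets us compute it and compare it with $\rho$, and an oracle for $\Ext(B)$ reveals it bit by bit.

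For isomorphism, let $x$ encode two graphs on the same vertex set, and let the program test that the assignment is an isomorphism. Taking $\rho=\emptyset$ gives one reduction. For the other, reject if $\rho$ is not a partial injection on the vertices. Otherwise give each pair $i,\rho(i)$ its own colour, and use the standard reduction from coloured to plain graph isomorphism.

(b) Let $S$ be the set of strings $x\rho$ in which $x$ encodes a CNF formula over the variables $[|x|]$, and $\rho\in\{0,1,*\}^{|x|}$ extends to a satisfying assignment. This set is NP-complete. Let $T\subseteq\N$ be decidable in polynomial time on unary input, and put $S_T=\{y\in S:|y|\in T\}$. Let $B_T$ map $x$ to a program evaluating the formula if $2|x|\in T$, and to a program without arcs otherwise. Then $\Ext(B_T)$ and $S_T$ are Turing equivalent. For every decidable $S\notin\Pt$, Ladner's construction~\cite{Ladner} gives such a set of lengths $T$ with $S_T\notin\Pt$ and $S\not\le_TS_T$.

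(c) Given a Turing machine $M$, let $T$ be the set of those $n$ for which $M$ halts on the empty input within $n$ steps. If $M$ halts, then $T$ is cofinite, so $S_T$ is NP-complete and $S_{\N\setminus T}$ is finite. If $M$ does not halt, then $S_T$ is empty and $S_{\N\setminus T}=S$. The expressions for $B_T$ and $B_{\N\setminus T}$ are computable from $M$. So both halting and non-halting reduce to tractability. \qed
\end{proof}

\begin{remark}
Under unit weights, Theorem~\ref{thm:edgeless} fails for unrestricted inputs unless deterministic and nondeterministic double exponential time coincide. Suppose that $L\le_m\Pi_w(R)\le_TL$ with $R$ positive. By Theorem~\ref{thm:converse}, accepted assignments serve as NP witnesses for $L$, and they can be found with an oracle for $L$ by fixing one variable at a time. Bellare and Goldwasser~\cite{BeGo} proved that if $\mathsf{EE}\neq\mathsf{NEE}$, then some language in NP has no witness relation with this property.
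\end{remark}

\section{Conclusions}\label{sec:con}

We have shown that the hardness of preferred superset repairs needs no edges in the input, and we have identified the polynomial-time Turing degrees that positive constraints produce under unit weights. Unless $\Pt=\NP$, the tractable positive node expressions cannot even be listed by an algorithm, so a complete classification must be confined to a smaller language.

Our constraints use intersection, data comparisons and stars over compound expressions, and their number of labels depends on the problem being simulated. The results leave room for a dichotomy once one of these features is removed. A finite data domain is a particularly natural case: the alarm of Theorem~\ref{thm:general} uses data values as names for nodes, and we do not know whether node expressions can define NP-intermediate problems on unrestricted inputs without them.

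\begin{thebibliography}{99}

\bibitem{JAIR} S.~Abriola, S.~Cifuentes, M.~V. Mart\'inez, N.~Pardal, and E.~Pin. On the complexity of finding set repairs for data-graphs. \emph{J. Artif. Intell. Res.}, 76, 2023. arXiv:2206.07504.

\bibitem{ACPP} S.~Abriola, S.~Cifuentes, N.~Pardal, and E.~Pin. Data-graph repairs: the preferred approach. arXiv:2304.00931, 2023.

\bibitem{AKS} M.~Agrawal, N.~Kayal, and N.~Saxena. PRIMES is in P. \emph{Ann. of Math.}, 160(2):781--793, 2004.

\bibitem{AGMM} A.~Amarilli, W.~Gatterbauer, N.~Makhija, and M.~Monet. Resilience for regular path queries: towards a complexity classification. arXiv:2412.09411, 2024.

\bibitem{BeGo} M.~Bellare and S.~Goldwasser. The complexity of decision versus search. \emph{SIAM J. Comput.}, 23(1):97--119, 1994.

\bibitem{BG} M.~Bodirsky and S.~Guzm\'an-Pro. On the computational power of extensional ESO. arXiv:2511.08515, 2025.

\bibitem{Book} R.~V. Book. Tally languages and complexity classes. \emph{Inform. and Control}, 26(2):186--193, 1974.

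\bibitem{FV} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J. Comput.}, 28(1):57--104, 1998.

\bibitem{Gradel} E.~Gr\"adel. Capturing complexity classes by fragments of second-order logic. \emph{Theoret. Comput. Sci.}, 101(1):35--57, 1992.

\bibitem{Grandjean} E.~Grandjean. First-order spectra with one variable. \emph{J. Comput. System Sci.}, 40(2):136--153, 1990.

\bibitem{HLPW} A.~Hernich, C.~Lutz, F.~Papacchini, and F.~Wolter. Dichotomies in ontology-mediated querying with the guarded fragment. In \emph{PODS}, 2017. arXiv:1804.06894.

\bibitem{Ladner} R.~E. Ladner. On the structure of polynomial time reducibility. \emph{J. ACM}, 22(1):155--171, 1975.

\bibitem{LMV} L.~Libkin, W.~Martens, and D.~Vrgo\v{c}. Querying graphs with data. \emph{J. ACM}, 63(2), 2016.

\bibitem{LKR} E.~Livshits, B.~Kimelfeld, and S.~Roy. Computing optimal repairs for functional dependencies. \emph{ACM Trans. Database Syst.}, 45(1), 2020.

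\bibitem{Pardal} N.~Pardal, S.~Cifuentes, E.~Pin, M.~V. Mart\'inez, and S.~Abriola. Computational complexity of preferred subset repairs on data-graphs. arXiv:2402.09265, 2024.

\end{thebibliography}
\end{document}
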